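# The Price of Continuous Time in Markov Chain Reductions of Stochastic Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal properties of a stochastic hybrid system can be verified on a finite Markov chain whose states are the cells of a partition. We determine, up to logarithmic factors, how many states are needed when both the partition and the transition rates may be chosen freely. The chain must reproduce all bounded Lipschitz observables within $\varepsilon$, at all times and from all initial distributions on a bounded open set. We consider smooth contractive switching diffusions in $\mathbb R^d$ with additive noise in cascade form, constant switching rates and no resets. This class includes all such affine systems with a common quadratic Lyapunov function. In discrete time the answer is $\varepsilon^{-d}$. In continuous time it is $\varepsilon^{-d-\kappa}$, where $\kappa=0$ for nondegenerate noise, $\kappa=(2\nu-3)/(2\nu-1)$ if the noise has controllability index $\nu\ge2$, and $\kappa=1$ if the noise does not reach every coordinate. The lower bound is local and needs no contractivity.

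## 1 Introduction

A common way to verify a stochastic hybrid system is to replace it by a finite model. Wang, Roohi, West, Viswanathan and Dullerud [1] do this for temporal logics whose atomic propositions are inequalities on expected values. They partition the state space, project the dynamics to a Markov chain on the cells, and strengthen each atomic proposition by the reduction error. They develop the method in parallel for continuous and discrete time.

This raises the question of whether the two settings cost the same. A discrete-time chain is given an exact clock for free. A continuous-time Markov chain (CTMC) has only exponential holding times, so it must use some of its states to keep time. How many additional states does this take, for the best partition and the best rates?

We answer the question for smooth contractive switching diffusions in $\mathbb R^d$ with additive noise in cascade form, constant switching rates and no resets. Accuracy is measured uniformly over time, initial distributions on a bounded open set, and bounded Lipschitz observables. The answer depends on an index $\nu$, which for an affine mode is the controllability index of the drift and noise matrices. Up to powers of $\log(1/\varepsilon)$, the least number of states is as follows (Theorem 1 and Proposition 11).

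| Noise | Discrete time | Continuous time |
|---|---|---|
| nondegenerate, $\nu=1$ | $\varepsilon^{-d}$ | $\varepsilon^{-d}$ |
| degenerate, $2\le\nu<\infty$ | $\varepsilon^{-d}$ | $\varepsilon^{-d-\frac{2\nu-3}{2\nu-1}}$ |
| absent or not reaching every coordinate, $\nu=\infty$ | $\varepsilon^{-d}$ | $\varepsilon^{-d-1}$ |

Thus continuous time costs $0,\frac13,\frac35,\frac57,\dots$ or $1$ additional dimensions. The cost depends on the depth at which the noise arrives, and not on how many coordinates lie at each depth.

The exponent has a simple explanation. For finite $\nu$, the spread of the least noisy coordinate stays below $\varepsilon$ until time $T=\varepsilon^{2/(2\nu-1)}$. Until then the chain must keep time to within $\varepsilon$. This calls for ticks of length $\varepsilon^2/T$, and hence for $T/\varepsilon$ ticks while crossing a cube of side $\varepsilon$. For the lower bound we must show that the states recording position cannot also serve as these ticks. For the upper bound we must show that one clock suffices for all coordinates.

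Much earlier work bounds the error of a given construction. Examples are grid abstractions in discrete time [2], locally consistent approximations of diffusions [3], and aggregations of CTMCs [5]. Without noise, the hypercube reduction of [1] is an upwind scheme. Upwind schemes have sharp Wasserstein order $1/2$ [4], which corresponds to $\varepsilon^{-2d}$ states. For smooth contractive flows, our construction lowers the exponent from $2d$ to the optimal $d+1$.

Among lower bounds, Delimpaltadakis and Gleizer [6] apply rate-distortion theory to abstractions of deterministic discrete-time systems. Aznagulov [7] counts the states of reversible chains that reproduce two relaxation modes exactly. The fact that timekeeping costs states is classical. It underlies the theorem of Aldous and Shepp [8] on the Erlang distribution and the eigenvalue bound of Dmitriev and Dynkin [9], recently extended to several oscillations by Baumann and Linnhoff-Popien [10]. Our lower bound builds on that idea. Its new content is that the timing cost multiplies the spatial cost, even in the presence of degenerate noise and for an arbitrary rate matrix.

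Section 2 gives the model and the main theorem. Section 3 proves the lower bound, and Section 4 constructs a matching reduction. Section 5 treats discrete time. Section 6 applies the results to the benchmark of [1], and Section 7 concludes.

## 2 Problem Formulation

Throughout, $\varepsilon$ is sufficiently small and $L=\log(1/\varepsilon)$. Positive constants $c,C$ may change from line to line. They depend on the system and the initial set, but not on $\varepsilon$ or the reduction. We write $B(x,r)$ for a ball and $\mu(\psi)=\int\psi\,d\mu$.

### 2.1 Stochastic Hybrid System

The discrete state $q(t)$ is a Markov chain with constant rates on a finite set $\mathcal Q$. The continuous state does not jump, and it solves

$$dX=f^{q(t)}(X)\,dt+G^{q(t)}dW,\qquad X\in\mathbb R^d, \tag{1}$$

where the matrices $G^q$ are constant and $W$ is a Brownian motion independent of $q(\cdot)$. We omit the superscript when the mode is fixed, and write $\Phi_t$ for the flow of $\dot x=f(x)$.

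**Definition 1.** A mode is a *cascade* if, in some linear coordinates $x=(x_0,\dots,x_k)$ with $x_j\in\mathbb R^{d_j}$, it has the form

$$dX_0=f_0(X)\,dt+dW,\qquad dX_j=f_j(X_{j-1},\dots,X_k)\,dt\quad(1\le j\le k). \tag{2}$$

Here $W$ is standard in block $0$, and only $d_0$ may vanish. A block $j\ge1$ is *driven* if some constant matrix $K_j$ satisfies

$$\langle a,\ \partial_{x_{j-1}}f_j(x)K_ja\rangle\ge|a|^2\qquad\text{for all }x,a.$$

The last block, if $k\ge1$, is *autonomous* if $f_k$ depends only on $x_k$.

We make two assumptions.

**(A1)** Each $f^q$ is $C^3$, with bounded derivatives of orders one to three. For some $\alpha>0$ and an inner product common to all modes,
$$\langle f^q(x)-f^q(x'),x-x'\rangle_*\le-\alpha|x-x'|_*^2 .$$

**(A2)** Each mode is a cascade, in coordinates that may depend on the mode. Blocks $1,\dots,k$ are driven, except that the last may instead be autonomous.

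The *index* of a mode is $\infty$ if its last block is autonomous, and $k+1$ otherwise. The index $\nu$ of the system is the largest index of a mode.

Nondegenerate noise corresponds to $k=0$. A mode without noise has $d_0=0$ and $k=1$, with an autonomous block. Every affine mode $f(x)=Bx+b$ satisfies (A2). To see this, choose coordinates adapted to the subspaces $\operatorname{range}[G,BG,\dots,B^jG]$, let the $K_j$ be right inverses of the subdiagonal blocks of $B$, and take any uncontrollable quotient as the autonomous block. The index is then the controllability index of $(B,G)$, or $\infty$ for an uncontrollable pair.

For a cascade with $k\ge1$ we use the time scales

$$T_j=\varepsilon^{2/(2j+1)}\quad(1\le j\le k),\qquad\text{except that }T_k=1\text{ if block }k\text{ is autonomous}. \tag{3}$$

### 2.2 Reductions and Their Error

Fix a nonempty bounded open set $\Omega\subset\mathbb R^d$, and put $\mathbb X=\mathcal Q\times\Omega$. For a weight function $\gamma(q,x)$, let $\|\gamma\|_{BL}$ be the larger of its supremum norm and its Lipschitz constant in $x$. Write $S_t\gamma(z)=\mathbb E_z\gamma(q(t),X(t))$.

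**Definition 2.** A *reduction* with $n$ states consists of disjoint Borel cells $\mathcal C_1,\dots,\mathcal C_n\subset\mathcal Q\times\mathbb R^d$ of finite positive volume that cover $\mathbb X$, together with any $n\times n$ rate matrix $A$. For $z\in\mathcal C_i$, put

$$\hat S_t\gamma(z)=\sum_j(e^{tA})_{ij}\,\frac1{\operatorname{vol}\mathcal C_j}\int_{\mathcal C_j}\gamma .$$

The reduction has *error at most $\varepsilon$* if

$$|\hat S_t\gamma(z)-S_t\gamma(z)|\le\varepsilon\|\gamma\|_{BL}\qquad\text{for all }t\ge0,\ z\in\mathbb X\text{ and }\gamma. \tag{4}$$

We denote by $N(\varepsilon)$ the least number of states of such a reduction.

The projection to cells and the uniform injection are those of [1], and $\hat S_{s+t}=\hat S_s\hat S_t$. In [1] the initial density is fixed and the weights are constant on cells. To compare different partitions we need a class of weights that does not depend on the partition, and we ask one chain to serve all initial distributions.

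Let $y(t)$ be an observable whose weight has norm at most one, and let $y'(t)$ be its reduced version. Condition (4) says exactly that the implication $y'(t)>a+\varepsilon\Rightarrow y(t)>a$ is always valid. This is the rule by which [1] transfers negation-free MITL formulas from the chain to the system.

**Theorem 1.** *Assume (A1) and (A2). Let $\kappa=0$ if $\nu=1$, let $\kappa=(2\nu-3)/(2\nu-1)$ if $2\le\nu<\infty$, and let $\kappa=1$ if $\nu=\infty$. Then, for small $\varepsilon$,*

$$c\,\varepsilon^{-d-\kappa}L^{-6d-14}\ \le\ N(\varepsilon)\ \le\ C\,\varepsilon^{-d-\kappa}L^{3d+2}.$$

**Example 1.** Consider the damped oscillator with velocity $X_0$ and position $X_1$:
$$dX_0=-(X_0+X_1)\,dt+dW,\qquad dX_1=X_0\,dt.$$
Its index is two, so it needs $\varepsilon^{-7/3}$ states up to logarithmic factors. With independent noise in both equations it needs $\varepsilon^{-2}$, and without noise it needs $\varepsilon^{-3}$.

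## 3 Lower Bound for Continuous-time Reductions

Apply (4) at $t=0$ to $\gamma=\min(1,|\cdot-x|)$. It follows that

$$\text{two points of }\mathbb X\text{ in the same mode and cell are at distance at most }C\varepsilon. \tag{5}$$

Hence $n\ge c\varepsilon^{-d}$, which settles the lower bound for $\nu=1$. The other cases follow from a local statement that assumes neither (A1) nor (A2).

**Theorem 2.** *Let $X$ solve (2) with $k\ge1$ and Lipschitz $f$, and suppose $f_k(x^*)\ne0$ at some $x^*\in\Omega$. Consider any hybrid Markov process having a mode $q$ with the following property. For $x$ near $x^*$ and small $t$, its law at time $t$ from $(q,x)$ is within $Ct$ in total variation of the law of $(q,X(t))$ with $X(0)=x$.*

*If a reduction of this process satisfies (4) on a fixed interval $0\le t\le t_0$, with $t_0>0$, then for small $\varepsilon$*

$$n\ge c\,T_k\,\varepsilon^{-d-1}L^{-6d-14}.$$

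*Moreover, some cell meeting $\{q\}\times B(x^*,3L^{-2})$ has exit rate at least $c\,T_k\varepsilon^{-2}L^{-12}$.*

The hypothesis permits bounded state-dependent jump rates, arbitrary resets, and guards away from $x^*$.

Under (A1), $f$ is bi-Lipschitz, so $f(\Omega)$ has positive volume and $f_k$ cannot vanish on all of $\Omega$. A mode of largest index has $T_k/\varepsilon=\varepsilon^{-\kappa}$. Theorem 2 therefore gives the lower bound in Theorem 1.

The proof finds a rotating phase among the states of the chain, and then shows that many phases must occur near a typical position.

### 3.1 Preliminary Estimates

Choose a linear functional $\ell$ of $x_k$ with $\ell(f(x^*))=1$. For $X(0)=x$ near $x^*$ and $t\le T_k$,

$$\mathbb E|\ell(X(t))-\ell(\Phi_tx)|\le C\varepsilon,\qquad \mathbb E|X(t)-x-W(t)|\le Ct. \tag{6}$$

The second estimate is immediate from (2). For the first, let
$$D_j=\sup_{s\le t}\sum_{i\ge j}|X_i(s)-(\Phi_sx)_i|.$$
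Gronwall's inequality gives $D_0\le C\sup_{s\le t}|W(s)|$, and (2) gives $D_j\le CtD_{j-1}$. Thus $\mathbb ED_k\le Ct^{k+1/2}$. In the autonomous case $D_k=0$.

Set
$$\delta=L^{-2},\qquad T=\delta^4T_k,\qquad \omega=\delta/\varepsilon,\qquad U=\{q\}\times B(x^*,3\delta).$$
Since $T_k\ge\varepsilon^{2/3}$, the product $\omega T$ grows faster than every power of $L$.

Let $\mu_t$ be the image under $\hat S_t$ of the uniform law on $\{q\}\times B(x^*,\delta)$. For $t\le3T$ and Lipschitz $\psi:\mathbb R^d\to[0,1]$,

$$\mu_t(U)\ge1-C\delta,\qquad \mu_t(\psi)\le C\delta^{-d}\int\psi\,dx+CT+C\varepsilon\|\psi\|_{BL}. \tag{7}$$

For the first bound, note that $\mathbb P(|X(t)-X(0)|>\delta)\le C\sqrt T/\delta\le C\delta$, and apply (4) to a cutoff between radii $2\delta$ and $3\delta$. For the second, the map $X(0)\mapsto X(t)$ is uniformly bi-Lipschitz for each noise path. So $X(t)$ has density at most $C\delta^{-d}$, and (4) applies again.

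Define $\mu=T^{-1}\int_T^{2T}\mu_t\,dt$. This measure is almost invariant: for measurable $\psi$ with $|\psi|\le1$,

$$|\mu(\hat S_t\psi)-\mu(\psi)|\le2t/T. \tag{8}$$

### 3.2 Extracting a Clock

We identify a function on the states with the corresponding function that is constant on cells. Let $Z_0$ have law $\mu$, and let $Y$ be the CTMC started in the cell of $Z_0$. For $t>0$, let $Z_t$ be uniform in the cell $Y(t)$.

**Lemma 3.** *There is a function $\theta$ from the states to $\mathbb R/2\pi\mathbb Z$ such that, for $t\le T$,*

$$\mathbb E\Big[\mathbf 1_{Z_0\in U}\operatorname{dist}\big(\theta(Z_t),\theta(Z_0)+\omega t\big)\Big]\le C\big(\delta\omega t+\sqrt{t/T}\big).$$

*Also, some cell meeting $U$ has exit rate at least $c\omega^2T$.*

*Proof.* Let $u_t=\hat S_te^{\mathrm i\omega\ell}$. Then $|u_t|\le1$ and $\partial_tu_t=Au_t$. By (4) and (6),
$$u_t(q,x)=e^{\mathrm i\omega\ell(\Phi_tx)}+O(\delta)\qquad\text{for }(q,x)\in U,\ t\le2T.$$
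In this range $\frac d{dt}\ell(\Phi_tx)=1+O(\delta)$. Hence $u_{t+a}=e^{\mathrm i\omega a}u_t+O(\delta)$ on $U$, for $t\le T$ and $0\le a\le1/\omega$.

Put $v_t=\omega\int_0^{1/\omega}e^{-\mathrm i\omega a}u_{t+a}\,da$. Then $|v_t|\le1$ and $\partial_tv_t=Av_t$. Integration by parts gives
$$(A-\mathrm i\omega)v_t=\omega(e^{-\mathrm i}u_{t+1/\omega}-u_t).$$
This has modulus at most $2\omega$ everywhere. For $t\le T$ we also have

$$|v_t|\ge\tfrac12,\qquad |(A-\mathrm i\omega)v_t|\le C\delta\omega\qquad\text{on }U. \tag{9}$$

Let $\Gamma v(i)=\sum_{j\ne i}A_{ij}|v(j)-v(i)|^2$. For every $b\ge0$,
$$\frac d{ds}\,\mu_{b+s}\big(|v_{T-s}|^2\big)=\mu_{b+s}(\Gamma v_{T-s}).$$
Integrate over $s\in[0,T]$ and $b\in[0,3T]$. Since $[s,s+3T]\supset[T,3T]$, we obtain
$$\int_0^T\!\!\int_T^{3T}\mu_t(\Gamma v_{T-s})\,dt\,ds\le3T.$$
So some $v=v_r$ with $r\in[0,T]$ satisfies $\int_T^{3T}\mu_t(\Gamma v)\,dt\le3$. Together with (7) and (9), this gives, for $s\le T$,

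$$\mathbb E\,\Gamma v(Y(s))\le3/T,\qquad \mathbb E|(A-\mathrm i\omega)v(Y(s))|\le C\delta\omega. \tag{10}$$

By Dynkin's formula, $e^{-\mathrm i\omega t}v(Y(t))-v(Y(0))$ is the sum of $\int_0^te^{-\mathrm i\omega s}(A-\mathrm i\omega)v(Y(s))\,ds$ and a martingale whose second moment is $\int_0^t\mathbb E\,\Gamma v(Y(s))\,ds$. Its expected modulus is therefore at most $C\delta\omega t+\sqrt{3t/T}$.

Take $\theta=\arg v$, defined arbitrarily where $v=0$. If $|a|\ge1/2$, then $\operatorname{dist}(\arg a,\arg a')\le2\pi|a-a'|$ for every complex $a'$. This proves the first claim.

On cells meeting $U$, (9) and the Cauchy–Schwarz inequality give $\omega^2/9\le|Av(i)|^2\le|A_{ii}|\,\Gamma v(i)$. Average against $\mu$ and use (7) and (10). This proves the second claim. ∎

### 3.3 Counting the States

*Proof of Theorem 2.* The bound on the exit rate follows from Lemma 3, since $\omega^2T=\delta^6T_k\varepsilon^{-2}$.

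To count states, we start with a function that marks the pairs of phase and position occurring in the chain, and smooth it over successive time scales. Choose $m$ so that the times $\tau_l=2^{l-m}/\omega$, for $0\le l\le m$, satisfy
$$1\le\delta^2\omega^2T\tau_0<2.$$
Then $1\le m\le CL$. For $\tau_0\le t\le2/\omega$, the bound in Lemma 3 is at most $C\delta\omega t$.

Put $\rho=\varepsilon/\delta^2$, and define

$$g_0(\phi,x)=\max_{i:\ \mathcal C_i\cap U\ne\emptyset}\Big(1-\frac{\operatorname{dist}(\phi,\theta(i))}{\omega\tau_0}-\frac{\operatorname{dist}(x,\mathcal C_i\cap U)}{\rho}\Big)_+ .$$

For $1\le l\le m$, let $\sigma_l$ be uniform on $[\tau_l,2\tau_l]$ and independent of $W$, and set

$$g_l(\phi,x)=\mathbb E\,g_{l-1}\big(\phi+\omega\sigma_l,\ x+W(\sigma_l)\big).$$

Each $g_l$ takes values in $[0,1]$ and is $1/\rho$-Lipschitz in $x$. It is also $C/(\omega\tau_l)$-Lipschitz in $\phi$. Indeed, the density $\varphi_t$ of $W(t)$ satisfies $\|\partial_t\varphi_t\|_1\le C/t$. So shifting the time variable by $a$ changes the joint density of $(\sigma_l,W(\sigma_l))$ by at most $C|a|/\tau_l$ in $L^1$. If $d_0=0$, simply omit $W$.

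Write $\hat g_l(z)=g_l(\theta(z),x(z))$, where $x(z)$ is the continuous part of $z$. We claim that

$$|\mu(\hat g_l)-\mu(\hat g_{l-1})|\le C\delta. \tag{11}$$

Fix $t\in[\tau_l,2\tau_l]$. In the following chain, each step has error $O(\delta)$:

$$\begin{aligned}
\mu(\hat g_{l-1})
&\approx\mathbb E\big[\mathbf 1_{Z_0\in U}\,g_{l-1}(\theta(Z_t),x(Z_t))\big]\\
&\approx\mathbb E\big[\mathbf 1_{Z_0\in U}\,g_{l-1}(\theta(Z_0)+\omega t,x(Z_t))\big]\\
&\approx\mathbb E\big[\mathbf 1_{Z_0\in U}\,g_{l-1}(\theta(Z_0)+\omega t,x(Z_0)+W(t))\big].
\end{aligned}$$

The first step uses (7) and (8). The second uses Lemma 3 and the Lipschitz bound in $\phi$. For the third, condition on $Z_0=z\in U$. The function $g_{l-1}(\theta(z)+\omega t,\cdot)$ is then a fixed weight, so (4) and (6) bound the error by $C(\varepsilon/\rho+t+t/\rho)\le C\delta$. Removing the indicator by (7) and averaging over $t$ proves (11).

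Since $\hat g_0=1$ on $U$ and $m\delta\to0$, we conclude that $\mu(\hat g_m)\ge1/2$.

On the other hand, $g_m(\phi,x)=\mathbb E\,g_0(\phi+\omega\sigma,x+W(\sigma))$, where $\sigma$ is the sum of independent copies of $\sigma_1,\dots,\sigma_m$. This variable lies in $[1/\omega,4/\omega]$ and has density at most $\omega$. For $t$ in that interval, $\varphi_t\le2^{d_0}\varphi_{4/\omega}$. Therefore

$$g_m(\phi,x)\le C\psi(x),\qquad \psi(x)=\frac1{2\pi}\,\mathbb E\int_0^{2\pi}g_0\big(\phi',x+W(4/\omega)\big)\,d\phi'.$$

The function $\psi$ takes values in $[0,1]$ and is $1/\rho$-Lipschitz. By (5), $\int\psi\,dx\le Cn\,\omega\tau_0\,\rho^d$. Now (7) gives

$$c\le\mu(\psi)\le C\delta^{-d}\,n\,\omega\tau_0\,\rho^d+o(1).$$

Substituting $\omega\tau_0\le2\varepsilon/(\delta^7T_k)$ and $\rho=\varepsilon/\delta^2$ yields $n\ge c\,\delta^{3d+7}T_k\varepsilon^{-d-1}$. ∎

## 4 Model Reduction with a Shared Clock

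We now assume (A1) and (A2). Restrict $\varepsilon$ to the integer powers of $2^{-(2d+1)!}$, so that all the $T_j$ are powers of two, and put $\Lambda=4L$.

**Theorem 4.** *For small $\varepsilon$ of this form, there is a reduction with at most $C\Lambda^d\varepsilon^{-d-\kappa}$ states and error at most $C\Lambda^2\varepsilon$.*

The permitted values of $\varepsilon$ form a geometric progression. Applying the theorem with a parameter comparable to $\varepsilon/L^2$ therefore gives the upper bound in Theorem 1.

The chain will follow reference curves, all advanced by the same clock. It uses lattice jumps only for the noise and for the small difference between the true velocity and the reference velocity.

### 4.1 Reducing the State Space

Fix a mode with $k\ge1$ and use its cascade coordinates. The mean time between ticks will be
$$h=\varepsilon^2/T_k\le\varepsilon^{4/3}.$$
Let $E_j$ be the span of blocks $0,\dots,j$, and let $\Pi_j$ be the coordinate projection onto it. For $1\le j\le k$ and $z\in E_j$, define

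$$\|z\|_j^2=\sum_{i\le j}\frac{|z_i|^2}{b_{ji}^2},\qquad b_{ji}=T_j^{\,i+1/2}\ \ (i<j),\qquad b_{jj}=\varepsilon,\qquad \beta_j=\prod_{i\le j}b_{ji}^{d_i}.$$

We have $\varepsilon\le b_{ji}\le1$, and $b_{ji}\le b_{j+1,i}$ for $j<k$. Since $f_i$ depends only on blocks $i-1$ and higher, and an autonomous block depends only on itself,

$$\|\Pi_j(f(x+z)-f(x))\|_j\le C\|z\|_j/T_j\qquad(z\in E_j). \tag{12}$$

We first cover the state space by tubes around trajectories.

**Lemma 5.** *There is a set $\mathcal A_k$ of at most $C\Lambda^d\varepsilon/(T_k\beta_k)$ points with the following property. Whenever $|x|_*\le2\Lambda$, there are $a\in\mathcal A_k$ and $s\in h\mathbb Z\cap[0,T_k/2]$ with $\|x-\Phi_sa\|_k\le C$.*

*Proof.* Rescale space so that $\|\cdot\|_k$ is Euclidean, and rescale time by $T_k$. By (12), the rescaled field $F$ has a Lipschitz constant $\lambda\ge1$ independent of $\varepsilon$. Put $c_0=1/(10\lambda)$, and let $\mathcal T(x)$ be the union of the unit balls centred at $\Phi_sx$ for $0\le s\le c_0$.

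For these times, $|F(\Phi_sx)-F(x)|\le|F(x)|/2$. The curve thus advances by at least $c_0|F(x)|/2$ in the direction $F(x)$, so $\mathcal T(x)$ has volume at least $c(1+|F(x)|)$. Also, $1+|F|\le C(1+|F(x)|)$ on $\mathcal T(x)$. Hence $\int_{\mathcal T(x)}(1+|F|)^{-1}\ge c$.

Take a maximal disjoint family of tubes based in the given ball. In the original coordinates, its cardinality is at most

$$\frac C{\beta_k}\int_{|x|\le C\Lambda}\frac{dx}{1+T_k|f_k(x)|/\varepsilon}
\le\frac{C\Lambda^{d-1}}{\beta_k}\int_0^{C\Lambda}\frac{dy}{1+T_ky/\varepsilon}
\le\frac{C\Lambda^d\varepsilon}{T_k\beta_k}.$$

The first inequality uses the bi-Lipschitz change of variables $x\mapsto f(x)$.

By maximality, every $\mathcal T(x)$ meets a selected tube $\mathcal T(x')$. In rescaled units, $x$ is then within a constant distance of $\Phi_sx'$ for some $|s|\le c_0$. Let $\mathcal A_k$ consist of the points $\Phi_{-c_0}x'$. Finally, in the original units, rounding the time down to a multiple of $h$ moves the point by at most $C\Lambda h\le\varepsilon$. ∎

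For $1\le j<k$, let $\mathcal A_j=\prod_{i\le j}b_{ji}\mathbb Z^{d_i}\subset E_j$. A *code* consists of a clock value, $k$ anchors and an offset:

$$s\in h\mathbb Z\cap[0,T_k),\qquad a_j\in\mathcal A_j\ \ (1\le j\le k),\qquad e\in\varepsilon\mathbb Z^d.$$

Let $I_j$ be the closed interval of length $T_j$ starting at $T_j\lfloor s/T_j\rfloor$. Then $[s,s+h]\subset I_1\subset\dots\subset I_k$.

The code determines *reference curves* $r^j$ on $I_j$. First, $r^k(t)=\Phi_ta_k$. For $j<k$, the curve $r^j$ has the same blocks above $j$ as $r^{j+1}$, equals $r^{j+1}+a_j$ at the left end of $I_j$, and solves $\Pi_j\dot r^j=\Pi_jf(r^j)$. The *position* and *residuals* of the code are

$$\xi=r^1(s)+e,\qquad \rho^j=\Pi_j(\xi-r^j(s)).$$

The curves $r^1$ and $r^j$ agree in blocks $j$ and higher. In particular, block $j$ of $\rho^j$ is $e_j$.

Fix $s$ and the anchors above level $j<k$. By (12) and Gronwall's inequality,

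$$a_j\mapsto r^j(s)-r^{j+1}(s)\ \text{ is a bijection of }E_j,\text{ uniformly bi-Lipschitz in }\|\cdot\|_j. \tag{13}$$

To *encode a point $x$ at level $j$*, do the following, using a fixed rule for each choice.

1. If $j=k$, choose $s$ and $a_k$ by Lemma 5. Otherwise keep the current $s$ and the anchors above level $j$.
2. Choose the remaining anchors in decreasing order so that $\|\Pi_i(x-r^i(s))\|_i\le C_0$ for $1\le i\le j$. This is possible for a suitable constant $C_0$, by Lemma 5 and (13).
3. Obtain $e$ by rounding each coordinate of $x-r^1(s)$, randomly and without bias, to an adjacent multiple of $\varepsilon$. Multiples of $\varepsilon$ are left unchanged.

The resulting position is $x+\zeta$, where $\mathbb E\zeta=0$ and $|\zeta|\le\sqrt d\,\varepsilon$. The residuals of levels $i\le j$ satisfy $\|\rho^i\|_i\le M:=C_0+\sqrt d$. If $x$ is the current position, then $\zeta\in E_j$, because the higher blocks of the offset need no rounding. The residuals of higher levels then change only by $\zeta$.

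The states of the chain are the *admissible* codes, meaning those with
$$|\xi|_*\le\Lambda,\qquad \|\rho^j\|_j\le M+1+\sqrt d\quad(1\le j\le k).$$

**Lemma 6.** *The mode has at most $C\Lambda^dT_k\varepsilon^{-d-1}$ admissible codes.*

*Proof.* There are $T_k/h$ clock values. Fix $s$ and the anchors above level $j<k$. For admissible codes, the vector
$$r^j(s)-r^{j+1}(s)=\Pi_j\rho^{j+1}-\rho^j$$
is bounded in $\|\cdot\|_{j+1}$. By (13), its values for different $a_j$ are $c$-separated in $\|\cdot\|_j$. So the number of choices of $a_j$ is at most
$$C\prod_{i\le j}(b_{j+1,i}/b_{ji})^{d_i}=C\varepsilon^{-d_{j+1}}\beta_{j+1}/\beta_j.$$
Since $\Pi_1e=\rho^1$ and $|e_j|\le C\varepsilon$ for $j\ge1$, there are at most $C\beta_1\varepsilon^{-d_0-d_1}$ offsets. The product of these counts is at most $C(T_k/h)\,|\mathcal A_k|\,\beta_k\varepsilon^{-d}$. Now apply Lemma 5. ∎

For a mode with $k=0$, an admissible code is just a point $\xi=e\in\varepsilon\mathbb Z^d$ with $|\xi|_*\le\Lambda$, and encoding is unbiased rounding. There are at most $C\Lambda^d\varepsilon^{-d}$ such codes.

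### 4.2 Reducing the Dynamics

Write $\partial_hr^j=(r^j(s+h)-r^j(s))/h$ and $w=f(\xi)-\partial_hr^1$. An admissible code has three kinds of *moves*.

- **Tick.** At rate $1/h$, increase $s$ by $h$.
- **Noise.** For each coordinate in block $0$, change $e$ by $+\varepsilon$ or $-\varepsilon$, each at rate $1/(2\varepsilon^2)$.
- **Correction.** For each scalar coordinate $p$, change $e^{(p)}$ by $\varepsilon\operatorname{sgn}w^{(p)}$ at rate $|w^{(p)}|/\varepsilon$.

For $k=0$ there are no ticks, and $w=f(\xi)$.

After a move, evaluate the position and residuals using the existing curves. Level $j$ is *due* if a tick has just reached the right end of $I_j$, or if $\|\rho^j\|_j>M+1$. We call the latter event an overflow. If some level is due, encode the position again at the highest due level.

Mode switches occur at the rates of $q(t)$, and they encode the current position at the top level of the new mode.

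These rules preserve the residual bounds. If a transition would end with $|\xi|_*>\Lambda$, the chain instead *restarts* at a fixed admissible code of the destination mode within $C\varepsilon$ of the origin. This defines a finite CTMC.

For an admissible code, $\xi=r^j(s)+\rho^j+O(\varepsilon)$. The reference curves jointly solve a Lipschitz differential equation. On $[s,s+h]$ their speeds are at most $C\Lambda$, and their velocities vary by at most $C\Lambda h\le\varepsilon$. Hence (12) gives

$$\|\Pi_j(f(\xi)-\partial_hr^j)\|_j\le\frac C{T_j},\qquad |w_j|\le\frac{C\varepsilon}{T_j}\qquad(1\le j\le k). \tag{14}$$

Also $|w_0|\le C\Lambda$.

**Lemma 7.** *If the initial position lies in a fixed bounded set, the expected rate of restarts is at most $C\varepsilon^2$ at every time.*

*Proof.* The total transition rate is at most $C\varepsilon^{-2}$. Before the restart rule is applied, every displacement is $O(\varepsilon)$, and the mean displacement per unit time is exactly $f^q(\xi)$.

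Let $V(x)=\exp\sqrt{1+|x|_*^2}$. The restart rule can only lower $V$. By Taylor's formula and (A1), the generator applied to $V(\xi)$ is at most
$$V(\xi)(C-\alpha|\xi|_*)\le C-V(\xi).$$
So $\sup_t\mathbb EV(\xi(t))\le C$. A restart requires $|\xi|_*\ge\Lambda-1$, and its expected rate is therefore at most $C\varepsilon^{-2}e^{-\Lambda}=C\varepsilon^2$. ∎

By the *stopped chain* we mean the chain in one fixed mode, stopped after its first transition out of the ball and before the restart is applied.

**Lemma 8.** *For the stopped chain, from any admissible code, the expected number $n_j$ of encodings at level $j$ in any time interval of length $\tau$ is at most $C\Lambda^2(1+\tau/T_j)$.*

*Proof.* Let $\Psi_j=(\|\rho^j\|_j-M)_+^2$. As a function of $\rho^j$, this is the squared distance to a ball, so its gradient is 2-Lipschitz in $\|\cdot\|_j$. The function and its gradient are bounded on admissible codes.

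For $1\le i<j$, note that
$$(\varepsilon/b_{ji})^2=(T_i/T_j)^{2i+1}\le(T_i/T_j)^3.$$
Under the moves, the mean velocity of $\rho^j$ is the first vector in (14). The mean squared displacement per unit time, measured in $\|\cdot\|_j$, is at most

- $C\Lambda^2h/\varepsilon^2\le C\Lambda^2/T_j$ for ticks;
- $d_0/T_j$ for noise;
- $C\varepsilon|w_i|/b_{ji}^2\le C/T_j$ for corrections in block $i\le j$.

Thus moves increase $\mathbb E\Psi_j$ at rate at most $C\Lambda^2/T_j$.

An encoding at level $i<j$ adds a centred vector of $E_i$ to $\rho^j$, and increases $\Psi_j$ in mean by at most $C(T_i/T_j)^3$. An encoding at level $j$ or higher sets $\Psi_j$ to zero. After an overflow at level $j$, this is a decrease of at least one. So the expected number of such overflows is at most
$$C+C\Lambda^2\tau/T_j+C\sum_{i<j}(T_i/T_j)^3n_i .$$

It remains to count encodings caused by the clock. The expected number of ticks is at most $\tau/h$. Two such encodings at level $k$ are separated by at least $T_k/(2h)$ ticks. Two at level $j<k$ are separated by at least $T_j/h$ ticks or by an encoding at level $k$.

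Put $m_j=n_j/(1+\tau/T_j)$ and $m^*=\max_jm_j$, which is finite. Since $T_i/T_j\to0$ for $i<j$, the preceding bounds give
$$m_k\le C\Lambda^2+o(1)m^*,\qquad m_j\le C\Lambda^2+o(1)m^*+m_k\quad(j<k).$$
Hence $m^*\le C\Lambda^2$. ∎

### 4.3 Smoothing of the Observables

The error from rounding block $j$ is damped once the noise has reached that block. Estimates with the scaling below are standard for such cascades [11]. We include a proof in the form we need. It combines coupling by change of measure [12] with backstepping [13] and a gain that diverges at the terminal time [14].

**Lemma 9.** *Fix a mode. Let $u_t(x)=\mathbb E_x\gamma(X(t))$, where $\gamma$ is smooth and $|D^p\gamma|\le C\varepsilon^{1-p}$ for $p=1,2,3$. Then the following hold for $0<t\le1$.*

1. *$|D^pu_t|\le C\varepsilon^{1-p}$ for $p=1,2,3$.*
2. *If $j=0$ or block $j$ is driven, then $|D^2u_t[z,\cdot]|\le Ct^{-j-1/2}|z|$ for $z\in E_j$.*
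3. *$|D^3u_t[z,z,z]|\le Ct^{-1}|z|^3$ for $z\in E_0$.*

*Proof.* The first three derivatives of the stochastic flow have deterministic bounds, because the noise is additive. This proves part 1.

*A coupling.* Let $k'=k-1$ if the last block is autonomous, and $k'=k$ otherwise. Let $z\in E_j$ with $j\le k'$. Start $X$ at $x$ and $X'$ at $x+z$, and drive $X'$ by $W+\int v\,ds$. We construct an adapted control $v$ with

$$X'(t)=X(t),\qquad |v(s)|\le Ct^{-j-1}|z|,\qquad |X'(s)-X(s)|\le Ct^{-j}|z|. \tag{15}$$

The difference $X'-X$ stays in $E_{k'}$. Its derivative is $\Theta(s)(X'-X)+v$, where $\Theta(s)$ is an average of Jacobians of $f$. Thus $\Theta$ is bounded, its blocks $\Theta_{il}$ vanish for $l<i-1$, and $\langle a,\Theta_{i,i-1}K_ia\rangle\ge|a|^2$ for $1\le i\le k'$.

Set $y_i=(t-s)^{-i}(X_i'-X_i)$ for $0\le i\le k'$. Also set $y_{-1}=(t-s)v$ and $\Theta_{0,-1}=K_0=I$. In the time variable $\sigma=\log(t/(t-s))$,
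$$\frac{dy_i}{d\sigma}=\Theta_{i,i-1}y_{i-1}+O(|y_i|+\dots+|y_{k'}|).$$

For constant gains $g_i$, define $\eta_{k'}=y_{k'}$ and $\eta_{i-1}=y_{i-1}+g_iK_i\eta_i$. Choose the linear feedback $v$ that makes $\eta_{-1}=0$. Downward induction on $i$ gives
$$\frac{d\eta_i}{d\sigma}=\Theta_{i,i-1}(\eta_{i-1}-g_iK_i\eta_i)+O(|\eta_i|+\dots+|\eta_{k'}|),$$
where the implied constant involves only the gains $g_{i+1},\dots,g_{k'}$. So, with $c_i$ depending only on those gains,
$$\Big\langle\eta_i,\frac{d\eta_i}{d\sigma}\Big\rangle\le-g_i|\eta_i|^2+c_i|\eta_i||\eta|\le(c_i^2-g_i)|\eta_i|^2+|\eta|^2 .$$
Choose $g_i=c_i^2+k'+2$, in decreasing order of $i$. Summing gives $|\eta(\sigma)|\le e^{-\sigma}|\eta(0)|$. Hence $|y_i|\le C(t-s)t^{-j-1}|z|$ for $-1\le i\le k'$, which implies (15).

By Girsanov's theorem, for small $z$ and every bounded path functional $F$ on $[0,t]$,

$$|\mathbb E_{x+z}F-\mathbb E_xF|\le Ct^{-j-1/2}|z|\sup|F|+\mathbb E|F(X')-F(X)|. \tag{16}$$

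Here we used that the Girsanov density has variance at most $\exp(Ct^{-2j-1}|z|^2)-1$.

*Part 2.* Let $J$ solve $\dot J=Df(X)J$ with $J(0)=I$. For a unit vector $a$, we have $Du_t(x)a=\mathbb E_xF$ with $F=D\gamma(X(t))J(t)a$. This functional is bounded by $C$. The coupled paths have the same endpoint, so $|F(X')-F(X)|\le Ct^{-j}|z|$. Apply (16) and let $z\to0$.

*Part 3.* Let $a\in E_0$ be a unit vector, and let $H$ solve $\dot H=Df(X)H+D^2f(X)[Ja,Ja]$ with $H(0)=0$. Then $D^2u_{2t}(x)[a,a]=\mathbb E_xF$, where
$$F=D^2u_t(X(t))[J(t)a,J(t)a]+Du_t(X(t))H(t).$$
By (2), block $i$ of $J(t)a$ is $O(t^i)$, and an autonomous block is zero. Part 2 therefore gives $|D^2u_t[J(t)a,\cdot]|\le Ct^{-1/2}$ along every path. In particular $|F|\le Ct^{-1/2}$.

Under the coupling with $z\in E_0$, both $J(t)$ and $H(t)$ change by $O(|z|)$. So $|F(X')-F(X)|\le Ct^{-1/2}|z|$. Applying (16) with $j=0$ proves part 3. ∎

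### 4.4 Reduction Error Estimation

**Lemma 10.** *Run the chain in one fixed mode from any admissible code. For $t\le1$ and every 1-Lipschitz $\gamma$,*

$$|\mathbb E\gamma(\xi(t))-\mathbb E_{\xi(0)}\gamma(X(t))|\le C\Lambda^2\varepsilon+C\Lambda\,\mathbb P(\text{a restart occurs by time }t).$$

*Proof.* Mollifying $\gamma$ at scale $\varepsilon$ costs $C\varepsilon$ and makes Lemma 9 applicable. Put $\chi_j(s)=\min(\varepsilon^{-1},s^{-j-1/2})$, except that $\chi_k=\varepsilon^{-1}$ for an autonomous block. The Hessian of $u_s$ on $E_j$ is bounded by $C\chi_j(s)$. We have $\int_0^1\chi_0\le2$ and, for $j\ge1$,

$$\int_0^1\chi_j\le\frac{CT_j}\varepsilon,\qquad \sum_{0\le p\le1/T_j}\chi_j(pT_j)\le\frac C\varepsilon. \tag{17}$$

Apply Dynkin's formula to $u_{t-s}(\xi(s))$ for the stopped chain, and use the backward equation $\partial_tu=f\cdot\nabla u+\frac12\Delta_{x_0}u$. The first-order terms cancel, since the mean velocity of the chain is $f(\xi)$ and all roundings are unbiased. Four Taylor remainders are left.

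- Noise moves reproduce $\frac12\Delta_{x_0}u$ with total error at most $C\varepsilon\int_0^1\min(\varepsilon^{-2},s^{-1})\,ds\le C\Lambda\varepsilon$.
- Ticks contribute at most $Ch^{-1}(\Lambda h)^2\int_0^1\chi_k\le C\Lambda^2\varepsilon$.
- Corrections in block $j\ge1$ contribute at most $C(\varepsilon^2/T_j)\int_0^1\chi_j\le C\varepsilon$, by (14). Those in block $0$ contribute at most $C\Lambda\varepsilon$.
- An encoding at level $j$ and time $s$ contributes at most $C\varepsilon^2\chi_j(t-s)$. Divide time into intervals of length $T_j$, counting backward from $t$. By Lemma 8 and (17), the total is at most $C\Lambda^2\varepsilon$.

Finally, $|u_s(x)-\gamma(x')|\le C\Lambda$ when $s\le1$ and $|x|_*,|x'|_*\le2\Lambda$. Removing the stopping therefore costs at most $C\Lambda$ times the probability of a restart. ∎

*Proof of Theorem 4.* Lemma 6 and the count for $k=0$ give the number of states.

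Let $\|\gamma\|_{BL}\le1$, and start the chain at a position in a fixed bounded set. Its mode process has the law of $q(\cdot)$. Condition on the mode path, and cut $[0,t]$ at the switches and the integers, obtaining times $0=t_0<\dots<t_m=t$. Define
$$\gamma_l(x)=\mathbb E\big[\gamma(q(t),X(t))\mid X(t_l)=x,\ q(\cdot)\big].$$
Two solutions with the same noise and modes contract at rate $\alpha$. So $\gamma_l$ is $Ce^{-\alpha(t-t_l)}$-Lipschitz.

Apply Lemma 10 to $\gamma_l$ on each interval and add the estimates. Encoding at a switch moves the position by $O(\varepsilon)$, unless it causes a restart. After averaging over the mode path, the error is at most

$$C\Lambda^2\varepsilon\ \mathbb E\sum_le^{-\alpha(t-t_l)}+C\Lambda\ \mathbb E\sum_{\text{restart times }s\le t}e^{-\alpha(t-s)}.$$

The first expectation is bounded because the switching rates are bounded. The second is $O(\varepsilon^2)$ by Lemma 7. So the positions of the chain have error at most $C\Lambda^2\varepsilon$, uniformly in $t$.

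It remains to give each code a cell. In each mode take a grid of half-open cubes of side $C'\varepsilon$. For large $C'$, every cube meeting $\Omega$ contains an admissible position, as is seen by encoding its centre. Divide each cube containing admissible positions into slabs, one for each code positioned in it. These cells cover $\mathbb X$, and each lies within $C\varepsilon$ of its code's position. Since $\gamma$ and $S_t\gamma$ are uniformly Lipschitz, passing from positions to cells adds only $C\varepsilon$ to the error. ∎

This completes the proof of Theorem 1.

**Example 2.** For the oscillator of Example 1, $T_1=\varepsilon^{2/3}$ and $h=\varepsilon^{4/3}$. Up to logarithmic factors, the construction uses $\varepsilon^{-1}$ reference curves, $\varepsilon^{-2/3}$ clock values and $\varepsilon^{-2/3}$ offsets. Their product is $\varepsilon^{-7/3}$.

## 5 Discrete-time Reductions

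Fix a sampling period $\Delta>0$. Define $N_\Delta(\varepsilon)$ as in Definition 2, using the powers of a stochastic matrix and requiring (4) only at the times $0,\Delta,2\Delta,\dots$. The following is the usual grid estimate (compare [1, 2]), adapted to our error criterion.

**Proposition 11.** *Under (A1), for fixed $\Delta$ and small $\varepsilon$,*
$$c\,\varepsilon^{-d}\le N_\Delta(\varepsilon)\le C\varepsilon^{-d}L^d,$$
*where $C$ may depend on $\Delta$.*

*Proof.* The lower bound follows from (5).

For the upper bound, take in each mode the grid cubes of side $\varepsilon$ that meet $\{|x|_*\le\Lambda\}$. In one step, run the system for time $\Delta$ from a uniform point of the current cube, and resample uniformly in the cube reached. If the endpoint lies in none of the cubes, use the cube at the origin in the same mode.

By Itô's formula and (A1), the function $V$ of Lemma 7 satisfies $S_\Delta V\le e^{-\Delta}V+C$. Resampling multiplies $V$ by at most $e^{C\varepsilon}$. So $\mathbb EV$ remains bounded, and the mean displacement caused by one resampling is at most $C\varepsilon+C\Lambda e^{-\Lambda}\le C\varepsilon$.

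Drive this process and the system by the same noise and modes. Their mean distance $D_m$ in $|\cdot|_*$ after $m$ steps satisfies $D_0\le C\varepsilon$ and $D_{m+1}\le e^{-\alpha\Delta}D_m+C\varepsilon$. Hence $\sup_mD_m\le C\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

## 6 Case Study

The benchmark of [1] is the system
$$\dot x=(B_q+c_q\|x\|_\infty I)\,x,$$
with Hurwitz matrices $B_q$ and constant switching rates. We examine it under the criterion (4), which is more demanding than the single specification checked in [1].

The system has no Brownian noise. Near a point that is not an equilibrium of a given mode, the drift of that mode agrees with a globally Lipschitz field. Theorem 2 therefore applies with $T_k=1$. Every reduction with error at most $\varepsilon$, even on a short time interval, has at least $c\,\varepsilon^{-d-1}L^{-6d-14}$ states.

Now take hypercubes of side $\eta$, with rates given by the flux of the drift through their faces, as in the Mori–Zwanzig reduction. On bounded sets the exit rates are at most $C/\eta$. The second part of Theorem 2 forces $\eta\le C\varepsilon^2L^{12}$, so this reduction needs at least $c\,\varepsilon^{-2d}L^{-12d}$ states. This agrees with the known order of the upwind scheme [4].

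Our upper bound does not cover the nonsmooth term $c_q\|x\|_\infty x$. It does cover the linear system with $c_q=0$ when the $B_q$ have a common quadratic Lyapunov function. For that system the optimal exponent is $d+1$, while flux rates on hypercubes require an exponent of at least $2d$.

## 7 Conclusion

Under (A1) and (A2), a partition-based continuous-time reduction needs $\varepsilon^{-\kappa}$ times as many states as a discrete-time one, up to logarithmic factors. No choice of cells or rates avoids this factor, and a single shared clock attains it. The constants depend on the dimension, so the result is asymptotic in the accuracy. The upper bound does not treat guards, resets or state-dependent diffusion. The lower bound uses the fact that each state represents a cell, and it leaves open whether randomized projections can do better.
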